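# On the Price of Hiding Labels in Federated Online Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online sparse linear regression with decentralized data (OSLR-DecD). In each of $T$ rounds, each of $M$ clients predicts from $b$ of $d$ attributes and reads at most $b'$ of them. The FedAMRO algorithm gains from collaboration and is also meant to hide the labels. We show that these aims conflict. Suppose that clients publish attributes in the clear and pass each label through an $\varepsilon$-locally private randomizer. For fixed $b\ge2$, $d\ge2b$ and $b'\ge b+2$, we determine the minimax regret against adaptive adversaries up to a factor $O(\sqrt{\ln d})$, for all $M$, $T$ and $\varepsilon$. At $\varepsilon=0$ it is $M\min\{T,(d/b')\sqrt T\}$, the regret of clients that never communicate. In contrast, if $M\ge d/b'$ clients have attributes with common second moments, sharing unlabeled attributes reduces $d/b'$ to $\sqrt{d/b'}$. For long horizons and uniformly sampled published attributes, the lower bound at $\varepsilon=0$ also holds against oblivious adversaries, up to a factor polylogarithmic in $M$. Our main tool is an adversary that makes one pair of attributes useful to about half of the clients without changing the law of the published attributes at all.

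## 1 Introduction

A clinic or a mobile device can often measure only a few attributes of each instance. The most sensitive part of an example is frequently its label, such as a diagnosis or a click. OSLR-DecD models the first constraint. In round $t$, client $j$ reads $b$ attributes of $\mathbf x_t^{(j)}\in\mathbb R^d$, predicts $\hat y_t^{(j)}$, receives $y_t^{(j)}$, and reads more attributes up to a total of $b'$. The regret against $\mathbf w\in\mathcal W_b=\{\mathbf w:\|\mathbf w\|_0\le b,\|\mathbf w\|_2\le1\}$ is

$$\mathrm{Reg}(\mathbf w)=\sum_{j=1}^M\sum_{t=1}^T\Big[\big(\hat y_t^{(j)}-y_t^{(j)}\big)^2-\big(\mathbf w^\top\mathbf x_t^{(j)}-y_t^{(j)}\big)^2\Big].$$

The problem was introduced in *On the Power of Federated Learning for Online Sparse Linear Regression with Decentralized Data*, which we call the FedAMRO paper. Write $r=d/b'$. For fixed $b$ and up to logarithms, that paper obtains regret $Mr\sqrt T$ without communication and $M\sqrt T+r\sqrt{MT}$ with it.

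A FedAMRO client builds two estimates $\tilde{\mathbf x},\hat{\mathbf x}$ of its instance and sends the matrix $\tilde{\mathbf x}\hat{\mathbf x}^\top$ and the vector $y(\tilde{\mathbf x}+\hat{\mathbf x})$. This design is intended to conceal $y$, but it reveals $|y|$ whenever the estimates are linearly independent. Indeed, factor the matrix as $\mathbf p\mathbf q^\top$ and write the vector as $\alpha\mathbf p+\beta\mathbf q$. Then $\alpha\beta=y^2$.

There is a tempting repair. The factor $r$ in the regret comes from the matrix, whose entries involve no label, while the vector contributes only $\sqrt r$. Clients could therefore pool their matrices and keep their vectors. This leads to our question: *How much of the gain from collaboration survives when labels are hidden?*

### 1.1 Main Results

We consider algorithms that publish attributes freely and randomize each label with local privacy parameter $\varepsilon\in[0,\infty]$ (Definition 1). Put $\rho=\tanh(\varepsilon/2)$, interpret $1/0$ as $\infty$, and define

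$$\Phi(K)=\min\left\{MT,\ M\sqrt T+r\sqrt{MT}+\min\Big\{\frac{\sqrt{rMT}}{\rho},\ KM\sqrt T\Big\}\right\}.\tag{1}$$

In this summary, $b\ge2$ is fixed, $d\ge2b$ and $b'\ge b+2$.

(1) **Lower bound on the regret of any label-private algorithm.** An adaptive adversary forces regret $\Omega(\Phi(r))$. If $\varepsilon\le(rM)^{-1/2}$, and in particular if labels are never shared, this is $\Omega(M\min\{T,r\sqrt T\})$. No number of clients then improves on the noncooperative rate by more than $O(\sqrt{\ln d})$.

(2) **Matching upper bound.** Regret $O(\Phi(r)\sqrt{\ln d})$ is attainable against adaptive adversaries. Label privacy does not change this rate when $\varepsilon\ge r^{-1/2}$.

(3) **Clients with common second moments.** If the clients' instances have the same conditional second moments in each round, the minimax regret is $\Phi(\sqrt r)$, up to a factor $O(\sqrt{\ln d})$. The repair above works in this case.

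(4) **Lower bound against oblivious adversaries.** Suppose that $\varepsilon=0$, the published attributes are sampled uniformly, and $T\ge d^6(3+\ln M)^6$. Then regret $\Omega(Mr\sqrt T/(3+\ln M)^3)$ is unavoidable, even when each client's examples are i.i.d.

### 1.2 Technical Contributions

The usual lower bound gives all clients the same distribution and hides a good set of attributes in it. By result (3), no such instance can prove result (1). We use two ideas instead.

The first is to split the clients into two hidden types. A secret pair of attributes has a favorable correlation at positive clients and an unfavorable one at negative clients. We adjust the correlations over time so that the likelihood ratio of a client's published attributes is $1+\sigma Z$, where $\sigma=\pm1$ is its type and $Z$ is a bounded martingale. Averaging over $\sigma$ gives exactly one, so evidence cannot accumulate across clients.

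The second is to compensate through the labels. Negative clients would normally have negative regret against the secret pair, cancelling the regret of positive clients. We perturb their labels so that the pair is optimal for them too. They may discover the pair, but label privacy limits what they can tell the others.

## 2 Related Work

Foster et al. (2016) gave a $\sqrt T$ regret bound for one client. The best single-client bounds that we know are due to Cao et al. (2026). For fixed $b$ and $b'\ge b+2$, they are $\Omega(\sqrt{rT})$ and $O(r\sqrt{T\ln d})$. The FedAMRO paper states the lower bound $\Omega(M\sqrt{rT})$ for $b=1$ and algorithms that do not communicate. For $b\ge2$, our bound at $\varepsilon=0$ is larger by a factor $\sqrt r$. It also covers algorithms that share attributes, at the cost of an adaptive adversary.

Patel et al. (2023) and Li et al. (2024) study when collaboration helps in online learning. Gao et al. (2024) show that it gives no general speed-up for private prediction from experts against oblivious adversaries. Their feedback is complete, so there is no worst-case gain even without privacy. In our problem a gain exists, and hiding labels removes it.

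Label privacy was studied by Chaudhuri and Hsu (2011), and for locally private sparse regression with fully observed attributes by Wang and Xu (2019). Risebrow and Berrett (2026) quantify how unlabeled data help in i.i.d. regression with missing covariates. Result (3) is an online counterpart of that phenomenon, and result (1) shows its limit.

We borrow several tools. Hiding a correlated pair follows Shamir (2014), and averaging divergences over its location follows Auer et al. (2002) and Seldin et al. (2014). These standard arguments give the terms of (1) that do not involve privacy. Cao et al. (2026) also multiply all attributes by a random sign. Our martingale construction is a Doob transform, related to the splitting of beliefs in Aumann and Maschler (1995) and to the inconspicuous insider of Kyle (1985). Result (4) uses moment matching, as in Cai and Low (2011).

## 3 Preliminaries and Problem Setting

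**Notation.** We write $\mathbf x[S]$ and $\mathbf H[S,S]$ for restrictions to an index set $S$, and put $N=\binom db$. We adopt the normalization of Lemma 1 in the FedAMRO paper with unit constants: $|y|\le1$, and $\|\mathbf x[S]\|_2\le1$ whenever $|S|\le b$. The letters $c$ and $C$ denote positive absolute constants.

In round $t$, client $j$ selects $S_t^{(j)}$ with $|S_t^{(j)}|\le b$ and predicts using any function of these attributes, linear or not. After seeing the label, it reads more attributes, possibly one at a time. The set $O_t^{(j)}$ of all attributes read has size at most $b'$.

**Definition 1.** An algorithm is *$\varepsilon$-label-private* if its only communication is that, at the end of each round, every client broadcasts a *record* $(B,\mathbf x[B],z)$ of its example, subject to two rules.

- The elements of $B\subseteq O_t^{(j)}$ are chosen sequentially. Each choice uses only records from earlier rounds, the values of the elements already placed in $B$, and data-independent randomness.
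- The message $z$ is drawn from a randomizer $R(\cdot\mid y)$, chosen from the same information, with $R(\cdot\mid y)\le e^\varepsilon R(\cdot\mid y')$ for all $y,y'$.

Predictions and all other reads may use the client's raw labels. The algorithm has *uniform release* if the sets $B$ are independent, uniformly random subsets of $[d]$ of a fixed size.

The first rule prevents a client from encoding labels in its choice of indices. Shared randomness is allowed. Since records are broadcast, each client can simulate any server.

An *adaptive* adversary may use all earlier rounds to choose the current examples. An *oblivious* adversary draws all examples in advance. An adversary is *homogeneous* if, conditionally on the past, $\mathbb E[\mathbf x_t^{(j)}\mathbf x_t^{(j)\top}]$ does not depend on $j$. Homogeneity does not restrict the labels.

## 4 A Label-Private Algorithm for OSLR-DecD

We keep the architecture of Foster et al. (2016) and FedAMRO. A *base learner* receives pairs $(\mathbf H_t,\mathbf u_t)$ and forms the losses $\tilde c_t(\mathbf w)=\mathbf w^\top\mathbf H_t\mathbf w-2\mathbf u_t^\top\mathbf w$. For each support $S$ of size $b$, it runs projected gradient descent on the unit ball of $\mathbb R^S$, starting at zero, with iterates $\mathbf w_{t,S}$. It predicts with $\mathbf w_{t,S}$, where $S$ is drawn from

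$$p_t(S)\propto\exp\Big(-\eta\sum_{s<t}\tilde c_s(\mathbf w_{s,S})\Big).$$

Each client releases a uniformly random set $B$ of $b'-b$ attributes and a sign $z$ with $\mathbb E[z\mid y]=\rho y$. This is randomized response (Warner, 1965). It is $\varepsilon$-private because $(1+\rho)/(1-\rho)=e^\varepsilon$. Each record yields the unbiased estimates

$$\tilde x_i=\frac{x_i\mathbb I_{i\in B}}{\mathbb P[i\in B]},\qquad H_{ii'}=\frac{x_ix_{i'}\mathbb I_{i,i'\in B}}{\mathbb P[i,i'\in B]}.$$

Client $j$ runs a base learner in one of three modes. We omit the round index.

| Mode | Matrix input | Vector input |
|---|---|---|
| Local | $\mathbf H^{(j)}$ | $y^{(j)}\tilde{\mathbf x}^{(j)}$ |
| Mixed | $\frac1M\sum_k\mathbf H^{(k)}$ | $y^{(j)}\tilde{\mathbf x}^{(j)}$ |
| Pooled ($\rho>0$) | $\frac1M\sum_k\mathbf H^{(k)}$ | $\frac1{\rho M}\sum_kz^{(k)}\tilde{\mathbf x}^{(k)}$ |

## 5 Hard Instances for OSLR-DecD

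Throughout this section, $b\ge2$, $d\ge2b$ and $b\le b'\le d$.

### 5.1 A Family of Distributions

Put $n=d-b+2$ and $\gamma=1/(2b)$. A *pair* is a two-element subset of $[n]$. The other $b-2$ attributes are *anchors*. They will be valuable enough that a good predictor uses all of them, leaving room for one pair.

Under a reference law $\lambda$, let $g$, $y$ and $v_{n+1},\dots,v_d$ be uniform signs, and let $\xi_1,\dots,\xi_n$ be signs with $\mathbb P[\xi_i=1]=3/4$. All are independent. The instance is

$$x_i=g\xi_i/\sqrt b\quad(i\le n),\qquad x_i=v_i/\sqrt b\quad(i>n).$$

Set $\phi_i=1/3$ if $\xi_i=1$ and $\phi_i=-1$ otherwise. Then $|\phi_i|\le1$, $\mathbb E_\lambda\phi_i=0$ and $\mathbb E_\lambda[\phi_i\xi_i]=1/2$. For a pair $f=\{i,i'\}$, let $\psi_f=-\phi_i\phi_{i'}$. Finally, let $\mu=\gamma(g+\sum_{i>n}v_i)$, so that $|\mu|\le1/2$.

Fix a secret pair $e$. Given numbers $\tau=(\tau_f)_f$ with $\sum_f|\tau_f|\le1/2$, and $\kappa\in[0,1/25]$, let $D(\tau,\kappa)$ have density

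$$(1+y\mu)\Big(1+\sum_f\tau_f\psi_f\Big)+\kappa\gamma\,yg\sum_{i\in e}\phi_i\tag{2}$$

with respect to $\lambda$. This function is at least $1/4-1/50$ and has mean one. The parameter $\tau_f$ lowers the correlation within $f$, which makes $f$ more informative. The parameter $\kappa$ changes only the conditional law of the label.

Our competitor $\mathbf w_e$ is defined by

$$\mathbf w_e^\top\mathbf x=\gamma\Big(\sum_{i>n}v_i+\frac25\sum_{i\in e}g\xi_i\Big).$$

It is $b$-sparse and has norm at most $b\gamma=1/2$. For each $S\subseteq[d]$, fix a pair $f(S)$, independently of $e$, that contains $S\cap[n]$ whenever $|S\cap[n]|\le2$.

**Lemma 1.** *Suppose $\max\{\kappa,\max_f|\tau_f|\}\le\zeta\le1/25$, and put $\Gamma(f)=\tau_f+5\kappa|f\cap e|$. Under $D(\tau,\kappa)$, every function $\hat y$ of $\mathbf x[S]$ with $|S|\le b$ satisfies*

$$\mathbb E(\hat y-y)^2-\mathbb E(\mathbf w_e^\top\mathbf x-y)^2\ge\gamma^2\Big[\frac2{25}\big(\Gamma(e)-\Gamma(f(S))\big)-\zeta^2\Big].$$

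### 5.2 An Adversary with Hidden Types

Let $c_0=1/400$ and

$$\theta=c_0\min\Big\{1,\ \frac r{\sqrt T},\ \frac1\rho\sqrt{\frac r{MT}}\Big\}.\tag{3}$$

The adversary draws $e$ uniformly and gives each client an independent uniform type $\sigma_j\in\{-1,1\}$. We describe its behavior at one client and omit $j$. Starting from $Z_0=0$, it sets

$$A_t=\mathbb I_{|Z_{t-1}|<1/4},\qquad\tau_{t,e}=\frac{\sigma\theta A_t}{1+\sigma Z_{t-1}},\qquad\kappa=\theta\,\mathbb I_{\sigma=-1},$$

and $\tau_{t,f}=0$ for $f\ne e$. It draws the example from $D(\tau_t,\kappa)$, independently across clients. After seeing the released set $B_t$, it updates

$$Z_t=Z_{t-1}+\theta A_t\psi_{t,e}\mathbb I_{e\subseteq B_t},$$

where $\psi_{t,e}$ is the value of $\psi_e$ in round $t$. Thus $|Z_t|\le1/2$ and $|\tau_{t,e}|\le2\theta$. The construction is designed to give the telescoping identity

$$\prod_{t=1}^T\big(1+\tau_{t,e}\psi_{t,e}\mathbb I_{e\subseteq B_t}\big)=\prod_{t=1}^T\frac{1+\sigma Z_t}{1+\sigma Z_{t-1}}=1+\sigma Z_T.\tag{4}$$

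At $\varepsilon=0$, the left side is the client's factor in the likelihood ratio of the records. Its average over $\sigma$ is one. Hence all records together are independent of $e$, for every $M$.

**Lemma 2.** *Against this adversary, every $\varepsilon$-label-private algorithm satisfies $\mathbb E[\mathrm{Reg}(\mathbf w_e)]\ge\gamma^2\theta MT/100$, where the expectation includes $e$.*

## 6 Main Results

### 6.1 Upper Bound on the Regret

**Theorem 1.** *Let $b\ge2$ and $b+2\le b'\le d$. For every $M$, $T$ and $\varepsilon$, some $\varepsilon$-label-private algorithm with uniform release satisfies*

$$\mathbb E[\mathrm{Reg}(\mathbf w)]\le Cb^{3/2}\sqrt{\ln d}\;\Phi(r)$$

*for all $\mathbf w\in\mathcal W_b$ and all adaptive adversaries. Another such algorithm satisfies this bound with $\Phi(\sqrt r)$ for all homogeneous adversaries.*

### 6.2 Lower Bound on the Regret of Any Label-Private Algorithm

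**Theorem 2.** *Let $b\ge2$, $d\ge2b$ and $b\le b'\le d$. For every $M$, $T$, $\varepsilon$ and every $\varepsilon$-label-private algorithm, there are an adaptive adversary and a fixed $\mathbf w\in\mathcal W_b$ with*

$$\mathbb E[\mathrm{Reg}(\mathbf w)]\ge cb^{-2}\,\Phi(r).$$

*There are also an oblivious homogeneous adversary and a fixed $\mathbf w\in\mathcal W_b$ with $\mathbb E[\mathrm{Reg}(\mathbf w)]\ge cb^{-2}\,\Phi(\sqrt r)$.*

When both theorems apply, $b$ is fixed and $T\ge r^2$, they give the following minimax rates up to a factor $O(\sqrt{\ln d})$.

| What is published | Homogeneous adversary | Adaptive adversary |
|---|---|---|
| Attributes and labels | $M\sqrt T+r\sqrt{MT}$ | $M\sqrt T+r\sqrt{MT}$ |
| Attributes only | $M\sqrt{rT}+r\sqrt{MT}$ | $Mr\sqrt T$ |

Under the same conditions and up to the same factor, collaboration against adaptive adversaries divides the noncooperative regret by $\max\{1,\min\{r,\sqrt M,\rho\sqrt{rM}\}\}$.

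### 6.3 Lower Bound against Oblivious Adversaries

The FedAMRO paper states its bounds for fixed sequences of examples, whereas the adversary of Section 5.2 reacts to the released sets. This reaction defeats clients that concentrate their releases on a few pairs. For uniform release, which the algorithms of Theorem 1 use, we can dispense with it.

**Theorem 3.** *Let $b\ge2$, $d\ge2b$, $b\le b'\le d$ and $T\ge d^6(3+\ln M)^6$. For every $0$-label-private algorithm with uniform release, there are distributions $D_1,\dots,D_M$ and $\mathbf w\in\mathcal W_b$ such that, when all examples are independent and those of client $j$ have law $D_j$,*

$$\mathbb E[\mathrm{Reg}(\mathbf w)]\ge\frac{c\,Mr\sqrt T}{b^2(3+\ln M)^3}.$$

## 7 Conclusion

FedAMRO's leading regret term comes from a statistic of the attributes alone. Nevertheless, against adaptive adversaries, collaboration can substantially reduce that term only if labels are shared too. For fixed sparsity, (1) gives the trade-off up to a factor $O(\sqrt{\ln d})$.

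We have not optimized the dependence on $b$. Our privacy model randomizes each label separately and does not cover mechanisms that add noise to aggregates of raw labels. The main remaining case is an oblivious adversary with an arbitrary release rule. At $\varepsilon=0$ and for large $M$ and $T$, our bounds place its regret between roughly $M\sqrt{rT}$ and $Mr\sqrt T$.

## References

- Anonymous. On the power of federated learning for online sparse linear regression with decentralized data. Manuscript.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- R. Aumann, M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.
- T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
- X. Cao, J. Li, L. Liang, M. Xu, X. Zhang. New lower bound and upper bounds on the regret for online sparse linear regression. arXiv:2610.11551, 2026.
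- K. Chaudhuri, D. Hsu. Sample complexity bounds for differentially private learning. *COLT*, 2011.
- D. Foster, S. Kale, H. Karloff. Online sparse linear regression. *COLT*, 2016.
- F. Gao, R. Huang, J. Yang. Federated online prediction from experts with differential privacy: Separations and regret speed-ups. arXiv:2409.19092, 2024.
- P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. *ICML*, 2015.
- A. Kyle. Continuous auctions and insider trading. *Econometrica*, 1985.
- J. Li, Z. Wu, Z. Xu, I. King. On the necessity of collaboration for online model selection with decentralized data. arXiv:2404.09494, 2024.
- K. Patel, L. Wang, A. Saha, N. Srebro. Federated online and bandit convex optimization. *ICML*, 2023.
- B. Risebrow, T. Berrett. Semi-supervised linear regression with missing covariates. arXiv:2602.13729, 2026.
- Y. Seldin, P. Bartlett, K. Crammer, Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. *ICML*, 2014.
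- O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.
- D. Wang, J. Xu. On sparse linear regression in the local differential privacy model. *ICML*, 2019.
- S. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *JASA*, 1965.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Proof of Lemma 1

Averaging (2) over $y$ leaves $1+\sum_f\tau_f\psi_f$, a function of $\xi$ alone. Hence $g$ and the anchors remain uniform and independent of each other and of $\xi$. Moreover,

$$\mathbb E[y\mid g,v,\xi]=\gamma\sum_{i>n}v_i+\gamma g\,q(\xi),\qquad q(\xi)=1+\frac{\kappa\sum_{i\in e}\phi_i}{1+\sum_f\tau_f\psi_f}.$$

Write $a_i=g\xi_i$, and for $F\subseteq[n]$ put $G(F)=\mathbb E\big[\mathbb E[gq\mid a[F]]^2\big]$. If $S$ contains $s$ anchors, the smallest risk of a function of $\mathbf x[S]$ is

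$$1-\gamma^2\big(s+G(S\cap[n])\big).\tag{5}$$

Consider a pair $f=\{i,i'\}$. By the symmetry $g\mapsto-g$, the function $\mathbb E[gq\mid a_i,a_{i'}]$ is odd. An odd function of two signs is linear. From (2),

$$\mathbb E[gq\,a_i]=\tfrac12(1+\kappa\mathbb I_{i\in e}),\qquad\mathbb E[a_ia_{i'}]=\tfrac14(1-\tau_f).$$

With $k=|f\cap e|$, least squares in the orthogonal basis $a_i\pm a_{i'}$ gives

$$G(f)=\frac{2(1+k\kappa/2)^2}{5-\tau_f}+\frac{\kappa^2\mathbb I_{k=1}}{2(3+\tau_f)}.$$

The first term equals

$$\frac25+\frac2{25}\Gamma(f)+\frac{2(k\kappa/2+\tau_f/5)^2}{5-\tau_f}.$$

Therefore $0.39\le G(f)\le\frac25+\frac2{25}\Gamma(f)+\zeta^2$.

We claim that $s+G(S\cap[n])\le b-2+G(f(S))$. If $|S\cap[n]|\le2$, this follows from the monotonicity of $G$. Otherwise $s\le b-3$ and $G(S\cap[n])\le\mathbb Eq^2\le(1+4\kappa)^2<1.39$, which again gives the claim.

Finally, expanding the square with the same moments gives

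$$\mathbb E(\mathbf w_e^\top\mathbf x-y)^2=1-\gamma^2\Big(b-2+\frac25+\frac2{25}\Gamma(e)\Big).$$

Subtracting this from (5) proves the lemma. ∎

## B Technical Lemmas

The next fact is standard; see Kairouz et al. (2015).

**Lemma 3.** *For $y\in\{-1,1\}$, every $\varepsilon$-private randomizer is a post-processing of a sign $z$ with $\mathbb E[z\mid y]=\rho y$.*

*Proof.* For $0<\varepsilon<\infty$, use the probability kernel $\big(e^\varepsilon R(\cdot\mid z)-R(\cdot\mid-z)\big)/(e^\varepsilon-1)$. Since $\mathbb P[z=y]=e^\varepsilon/(1+e^\varepsilon)$, the output has law $R(\cdot\mid y)$. The cases $\varepsilon\in\{0,\infty\}$ are immediate. ∎

All our hard labels are signs, so we assume from now on that records contain this $z$. Our adversaries are specified independently of the algorithm's random seed. We may therefore fix that seed and treat all other choices as deterministic.

For the analysis, append $(g,v)$ to each record. A client's *observation* in a round consists of its record, its label and all attributes it reads. Its *view* consists of all its observations and all other clients' records.

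**Lemma 4.** *Condition on the past and draw an example from $D(\tau,\kappa)$. Relative to $D(0,0)$, the likelihood ratios of the record and of the observation are, respectively,*

$$1+\sum_{f\subseteq B}\tau_f\psi_f+\frac{\rho\kappa\gamma zg}{1+\rho z\mu}\sum_{i\in e\cap B}\phi_i,\qquad1+\sum_{f\subseteq O}\tau_f\psi_f+\frac{\kappa\gamma yg}{1+y\mu}\sum_{i\in e\cap O}\phi_i.$$

*Their last terms are at most $\rho\kappa\mathbb I_{e\cap B\ne\emptyset}$ and $\kappa\mathbb I_{e\cap O\ne\emptyset}$ in absolute value.*

*Proof.* Extend $\lambda$ by an independent uniform sign $z$. The joint density is then (2) multiplied by $1+\rho yz$.

A possible outcome of a deterministic sequential reading rule occurs exactly when the variables it lists take the listed values. Conditioning on that outcome under $\lambda$ thus leaves all other variables with their original independent laws. Averaging over an unread $\xi_i$ removes every term containing $\phi_i$. For a record we also average over $y$, which turns $(1+y\mu)(1+\rho yz)$ into $1+\rho z\mu$, and $y(1+\rho yz)$ into $\rho z$.

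Dividing by the result for $\tau=0$ and $\kappa=0$ gives both formulas. The bounds use $\gamma\le1/4$ and $|\mu|\le1/2$. ∎

We use two more elementary facts. First, suppose the successive conditional likelihood ratios of a process law $P'$ with respect to $P$ are $1+\delta_s$, with $|\delta_s|\le1/2$. Each $\delta_s$ has conditional mean zero under $P$, and $-\ln(1+\delta)\le-\delta+\delta^2$. Together with Pinsker's inequality, this gives

$$2\,\mathrm{TV}(P,P')^2\le\mathrm{KL}(P\|P')\le\mathbb E_P\sum_s\delta_s^2.\tag{6}$$

Second, $n\ge\max\{4,d/2\}$. For a uniform pair $e$, a fixed set $O$ with $|O|\le b'$ and a fixed pair $f$, we thus have

$$\mathbb P[e\subseteq O]\le\frac4{r^2},\qquad\mathbb P[e\cap O\ne\emptyset]\le\frac4r,\qquad\mathbb P[e=f]\le\frac16.\tag{7}$$

## C Proof of Lemma 2

### C.1 Reducing Regret to Finding the Pair

Apply Lemma 1 conditionally on the past and the types, with $\zeta=2\theta$. At a negative client, $\Gamma(e)-\Gamma(f)\ge-2\theta+5\theta>0$ for every $f\ne e$. Its expected regret per round is therefore at least $-4\gamma^2\theta^2$. At a positive client, $\Gamma(e)-\Gamma(f)=\tau_{t,e}\ge\frac45\theta A_t$ for $f\ne e$. Define

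$$W_j=\frac1T\sum_{t=1}^TA_t^{(j)}\,\mathbb I_{f(S_t^{(j)})\ne e}\in[0,1].$$

Since $\frac2{25}\cdot\frac45\ge\frac1{16}$ and each type has probability $1/2$,

$$\mathbb E[\mathrm{Reg}(\mathbf w_e)]\ge\gamma^2\theta T\sum_{j=1}^M\Big(\frac1{32}\mathbb E[W_j\mid\sigma_j=1]-4\theta\Big).\tag{8}$$

Fix $j$. Every $Z_t^{(k)}$ is a function of $e$ and the records, so $W_j$ is a function of $e$ and the view of client $j$. We compare three experiments.

- Under $P_0$, all examples are independent draws from $D(0,0)$. This law does not depend on $e$.
- Under $Q_e$, the adversary runs with pair $e$ and $\sigma_j=1$, but with $\kappa=0$ at all clients.
- Under $P_e$, the actual adversary runs with pair $e$ and $\sigma_j=1$.

An overline denotes the average over $e$.

### C.2 Analyzing $P_0$

The ratios in Lemma 4 have mean one, so $\psi_{t,e}\mathbb I_{e\subseteq B_t}$ has conditional mean zero under $P_0$. Hence $Z_t^{(j)}$ is a martingale. By (7) and (3),

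$$\overline{\mathbb E_{P_0}(Z_T^{(j)})^2}\le4\theta^2T/r^2\le4c_0^2.$$

The martingale freezes once its absolute value reaches $1/4$. By Chebyshev's inequality, the average probability that some $A_t^{(j)}$ vanishes is at most $64c_0^2$. Using (7) again,

$$\overline{\mathbb E_{P_0}W_j}\ge\tfrac56-64c_0^2.\tag{9}$$

### C.3 Comparing $P_0$ and $Q_e$

Given the types, the law of each round of client $j$'s view depends only on the earlier part of that view. By Lemma 4 and (4), the likelihood ratio of the view, given the types, is

$$\prod_{t=1}^T\Big(1+\tau_{t,e}^{(j)}\psi_{t,e}^{(j)}\mathbb I_{e\subseteq O_t^{(j)}}\Big)\cdot\prod_{k\ne j}\big(1+\sigma_kZ_T^{(k)}\big).$$

For a fixed view, neither the first product nor any $Z_T^{(k)}$ depends on the types $\sigma_k$, $k\ne j$. Averaging over these types removes the second product exactly. By (6) and (7), the laws of the view satisfy

$$\overline{\mathrm{KL}(P_0\|Q_e)}\le(2\theta)^2T\cdot\frac4{r^2}\le16c_0^2.\tag{10}$$

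The same calculation for the records alone gives the likelihood ratio

$$1+Z_T^{(j)}\le3/2.\tag{11}$$

### C.4 Comparing $Q_e$ and $P_e$

Consider the joint law of the types and the view. The two experiments have the same conditional laws except for the records of negative clients. By Lemma 4, such a record has likelihood ratio $1+\delta$ under $P_e$ relative to $Q_e$, with $|\delta|\le2\rho\theta\,\mathbb I_{e\cap B\ne\emptyset}$. By (6) and (11),

$$\mathrm{KL}(Q_e\|P_e)\le4\rho^2\theta^2\cdot\frac32\,\mathbb E_{P_0}\sum_{k,t}\mathbb I_{e\cap B_t^{(k)}\ne\emptyset}.$$

Averaging with (7) gives

$$\overline{\mathrm{KL}(Q_e\|P_e)}\le24\rho^2\theta^2MT/r\le24c_0^2.\tag{12}$$

Combining (9), (10) and (12) by the inequalities of Pinsker and Jensen,

$$\mathbb E[W_j\mid\sigma_j=1]\ge\tfrac56-64c_0^2-(\sqrt8+\sqrt{12})c_0\ge\tfrac45.$$

Each summand in (8) is thus at least $1/40-1/100>1/100$. ∎

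## D Proof of Theorem 1

Put $\bar r=d/(b'-b)$. Since $b\ge2$ and $b'-b\ge2$, we have $\bar r\le br$ and $\mathbb P[i,i'\in B]\ge1/(2\bar r^2)$. Let $\mathbb E_t$ condition on the past and on the examples of round $t$. For every support $S$ of size $b$, the estimates from one record satisfy

$$\|\mathbf H[S,S]\|_F\le2\bar r^2,\quad\mathbb E_t\|\mathbf H[S,S]\|_F^2\le2\bar r^2,\quad\|\tilde{\mathbf x}[S]\|_2\le\bar r,\quad\mathbb E_t\|\tilde{\mathbf x}[S]\|_2^2\le\bar r.$$

In every mode, the input of a base learner is a sum of conditionally independent contributions $(\mathbf H_k,\mathbf u_k)$, one per client. Put $L_k=2\|\mathbf H_k[S,S]\|_F+2\|\mathbf u_k[S]\|_2$. On the unit ball of $\mathbb R^S$, $L_k$ bounds both the absolute value and the gradient norm of the corresponding part of $\tilde c_t$. The estimates above give $L_k\le V$ and $\sum_k\mathbb E_tL_k^2\le V$, where

$$V_{\rm local}=16\bar r^2+8\bar r,\qquad V_{\rm mixed}=\frac{16\bar r^2}M+8\bar r,\qquad V_{\rm pooled}=\frac{16\bar r^2}M+\frac{8\bar r}{\rho^2M}.$$

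Let $\bar c_t=\mathbb E_t\tilde c_t$. On each such ball, $|\bar c_t|\le3$ and $\|\nabla\bar c_t\|_2\le4$. We claim that for every $\mathbf w\in\mathcal W_b$,

$$\mathbb E\sum_t\Big[\sum_Sp_t(S)\bar c_t(\mathbf w_{t,S})-\bar c_t(\mathbf w)\Big]\le C\sqrt{(1+V)T\ln N}.\tag{13}$$

If $V\ln N>T$, the trivial bound $6T$ suffices. Otherwise take $\eta=\sqrt{\ln N/((V+5)T)}$, so that $\eta V\le1$. Independence and the inequality $e^{-a}\le1-a+a^2$ for $|a|\le1$ give

$$\mathbb E_te^{-\eta\tilde c_t(\mathbf w_{t,S})}\le e^{-\eta\bar c_t(\mathbf w_{t,S})+\eta^2V}.$$

By Jensen's inequality and Hoeffding's lemma,

$$\mathbb E_t\ln\sum_Sp_t(S)e^{-\eta\tilde c_t(\mathbf w_{t,S})}\le-\eta\sum_Sp_t(S)\bar c_t(\mathbf w_{t,S})+\eta^2(V+5).$$

Let $S^*$ be a support containing that of $\mathbf w$. The logarithms on the left telescope to at least $-\ln N-\eta\sum_t\tilde c_t(\mathbf w_{t,S^*})$. The expected regret against the iterates $\mathbf w_{t,S^*}$ is therefore at most $2\sqrt{(V+5)T\ln N}$.

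Projected gradient descent with step size $\beta$ and update vectors $\mathbf g_t=\nabla\tilde c_t(\mathbf w_{t,S^*})$ satisfies (Zinkevich, 2003)

$$\sum_t\langle\mathbf g_t,\mathbf w_{t,S^*}-\mathbf w\rangle\le\frac1{2\beta}+\frac\beta2\sum_t\|\mathbf g_t\|_2^2.$$

Here $\mathbf g_t$ is an unbiased gradient of the convex function $\bar c_t$, and $\mathbb E_t\|\mathbf g_t\|_2^2\le16+V$. Taking $\beta=((16+V)T)^{-1/2}$ adds at most $\sqrt{(16+V)T}$ to the expected regret. This proves (13).

In the local mode, the left side of (13) is the client's expected regret. The same holds in the mixed mode against a homogeneous adversary, because $p_t$ and the iterates are determined by the past. In the pooled mode, all clients have the same weights and iterates, and the left side is $\mathbb E[\mathrm{Reg}(\mathbf w)]/M$. In each case the total expected regret is at most $CM\sqrt{(1+V)T\ln N}$.

Always predicting zero has regret at most $MT$. For the first statement, choose the best of the zero, local and pooled bounds. For the second, choose among the zero, mixed and pooled bounds. Finally use $\bar r\le br$ and $\ln N\le b\ln d$. ∎

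## E Proof of Theorem 2

It suffices to prove a lower bound $cb^{-2}\min\{MT,X\}$ for each of the three summands $X$ in (1). A bound on the average over $e$ implies the same bound for some fixed $e$.

**The third summand with $K=r$.** This is Lemma 2, by (3).

**The second summand.** Apply Lemma 2 with one client, $\varepsilon=0$ and horizon $T'$, to a learner that releases nothing. Then $Z_t=0$ throughout, and the examples are i.i.d. given $(e,\sigma)$. Hence every single learner has regret at least

$$cb^{-2}\min\{T',r\sqrt{T'}\}\tag{14}$$

on some i.i.d. source. A single learner can simulate a federated algorithm by serving the $M$ clients of each round in turn. Take $T'=MT$.

**The first summand.** Give all clients the same example in each round. A single learner with reading budget $d$ can follow a uniformly chosen client and simulate the others after predicting. Its expected regret is $1/M$ times that of the federation. Apply (14) with $b'=d$ and $T'=T$. This adversary and the preceding one are oblivious and homogeneous.

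**The third summand with $K=\sqrt r$.** Draw all examples independently from $D(0,\theta)$, where now

$$\theta=c_0\min\Big\{1,\ \sqrt{r/T},\ \rho^{-1}\sqrt{r/(MT)}\Big\}.$$

By Lemma 4, (6) and (7), the divergence from $P_0$ to this law on any client's view averages at most $4\theta^2(1+\rho^2M)T/r\le8c_0^2$ over $e$. Thus $f(S_t^{(j)})\ne e$ with probability at least $5/6-2c_0\ge4/5$. Since $\Gamma(e)-\Gamma(f)\ge5\theta$ for $f\ne e$, Lemma 1 gives expected regret at least $\gamma^2(\frac8{25}\theta-\theta^2)\ge\gamma^2\theta/4$ per example. ∎

## F Proof of Theorem 3

Let $J=\lceil\ln M\rceil+2$ and $\theta=r/(100\sqrt T)$. The assumption on $T$ gives $\theta\le1/(100d^2J^3)$. In this proof the released sets remain random, and only the rest of the seed is fixed.

**Two priors.** For $I$ uniform on $\{0,\dots,J-1\}$, let $\nu_1$ be the law of $\cos(2I\pi/J)$ and $\nu_0$ the law of $\cos((2I+1)\pi/J)$. Their moments of order less than $J$ agree. This is because the average of a trigonometric polynomial of degree less than $J$ over $J$ equally spaced angles is its constant term. The law $\nu_1$ has mass $1/J$ at $1$, whereas $\nu_0$ is supported on $[-1,1-2/J^2]$.

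Draw $e$ uniformly. For each client $j$, independently draw $s_e^{(j)}\sim\nu_1$ and $s_f^{(j)}\sim\nu_0$ for $f\ne e$. Call the client positive if $s_e^{(j)}=1$. Let $D_j=D(\theta s^{(j)},\kappa_j)$, where $\kappa_j=0$ for a positive client and $\kappa_j=\theta$ otherwise. These parameters are admissible because $d^2\theta\le1/100$.

For $f\ne e$, the difference $\Gamma(e)-\Gamma(f)$ is at least $2\theta/J^2$ at a positive client and at least $3\theta$ at any other client. Let $W_j$ be the fraction of rounds with $f(S_t^{(j)})\ne e$. Lemma 1 with $\zeta=\theta$ gives

$$\mathbb E[\mathrm{Reg}(\mathbf w_e)]\ge\gamma^2\theta T\sum_j\Big(\frac4{25J^3}\mathbb E[W_j\mid j\text{ positive}]-\theta\Big).\tag{15}$$

Fix a positive client $j$. We compare its view with the null experiment in which every $s_f^{(k)}$ has law $\nu_0$ and every $\kappa_k$ is zero. That experiment does not depend on $e$, so $W_j$ has average at least $5/6$ in it.

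**Changing the other clients.** The records of a client $k\ne j$ are independent of all other clients' data and actions. Since $\rho=0$, they do not depend on $\kappa_k$. Condition on $s_f^{(k)}$ for $f\ne e$, and let $Q$ be the law of one record when $s_e^{(k)}=0$. By Lemma 4, the law when $s_e^{(k)}=s$ has density $1+\theta s\chi$ with respect to $Q$, where

$$\chi=\frac{\psi_e\mathbb I_{e\subseteq B}}{1+\theta\sum_{f\subseteq B,\,f\ne e}s_f^{(k)}\psi_f}.$$

We have $\mathbb E_Q\chi=0$, and uniform release gives $\mathbb E_Q\chi^2\le4/r^2$. The monomials in the expansion of $\prod_t(1+\theta s\chi_t)$ are orthogonal in $L^2(Q^{\otimes T})$. Hence the squared $L^2$ distance between the two mixture densities is

$$\sum_{l\ge J}\binom Tl(\theta^2\mathbb E_Q\chi^2)^l\big(\mathbb E_{\nu_1}s^l-\mathbb E_{\nu_0}s^l\big)^2\le4\sum_{l\ge J}50^{-2l}.$$

Their total variation distance is at most $2\cdot50^{-J}$. Replacing all other clients by null clients thus changes the view by at most $2M\cdot50^{-J}<0.001$ in total variation.

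**Changing client $j$.** It remains to compare the null experiment with the one in which $s_e^{(j)}$ is overwritten by $1$. Condition on all the null parameters. By Lemma 4, each observation of client $j$ has likelihood ratio $1+\delta$ with $|\delta|\le4\theta\,\mathbb I_{e\subseteq O}$. By (6), (7) and the convexity of KL, the divergence averages at most $64\theta^2T/r^2=0.0064$ over $e$. The average total variation distance is therefore below $0.06$.

It follows that $\mathbb E[W_j\mid j\text{ positive}]\ge5/6-0.061>3/4$. Since $\theta\le1/(100J^3)$, inequality (15) gives

$$\mathbb E[\mathrm{Reg}(\mathbf w_e)]\ge\frac{\gamma^2\theta MT}{10J^3}=\frac{Mr\sqrt T}{4000\,b^2J^3}.$$

Some realization of $(e,D_1,\dots,D_M)$ attains at least this average, and $J\le3+\ln M$. ∎
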